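\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\xs}{x^{\star}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
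\newcommand{\proj}{\operatorname{proj}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}

\title{Deploying Stochastic Approximation with Decision-Dependent Distributions:\\ Minimax Regret and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data respond to decisions, a learner has to deploy every point at which it samples. The averaged stochastic gradient method is known to estimate the equilibrium of such a problem optimally, but the average is never deployed. We determine how good the deployed decisions can be. Under the standard assumptions of performative prediction, with strong convexity $\alpha$, gradient variance $\sigma^2$, and feedback strength $\rho<1$, the minimax cumulative stability gap over $n$ rounds is asymptotic to $\sigma^2\log n/(2\alpha(1-\rho^2))$ as $n$ and the dimension $d$ grow. This is $1/(1-\rho^2)$ times the value suggested by efficiency theory, and the stochastic gradient method attains it without averaging. If the response is known to be affine, the same factor is unavoidable while $\log n=o(d)$, and it disappears if and only if $(\log n)/d\to\infty$.
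\end{abstract}

\section{Introduction}

In performative prediction \citep{perdomo}, putting a decision $x$ into use causes the data to follow a distribution $\cD(x)$. A lending rule, for instance, changes who applies for loans and how they behave. Given a loss $\ell$ and a closed convex set $\cX\subset\R^d$, the \emph{stability gap}
\[
\Delta(x)=\mathop{\EE}_{z\sim\cD(x)}\ell(x,z)-\min_{y\in\cX}\mathop{\EE}_{z\sim\cD(x)}\ell(y,z)
\]
is the excess loss of $x$ on the population that it creates. An \emph{equilibrium} is a point $\xs$ with $\Delta(\xs)=0$. The usual way to find one is the stochastic forward-backward method
\begin{equation}\label{eq:sfb}
z_t\sim\cD(x_t),\qquad x_{t+1}=\proj_{\cX}\big(x_t-\eta_t\nabla_x\ell(x_t,z_t)\big).\tag{SFB}
\end{equation}

\citet{cdd} proved that the average $\bar x_t$ of these iterates satisfies
\[
\sqrt t\,(\bar x_t-\xs)\leadsto\Nor(0,W^{-1}\Sigma W^{-\top}),
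\]
and that this limit is locally minimax optimal. Here $\xs$ is interior to $\cX$, $\Sigma$ is the gradient covariance at $\xs$, and $W$ is the Jacobian at $\xs$ of $R(x)=\EE_{z\sim\cD(x)}\nabla_x\ell(x,z)$. Their theorem implies $\sqrt t\,R(\bar x_t)\leadsto\Nor(0,\Sigma)$, a limit in which $W$ has cancelled. For $\alpha$-strongly convex losses we have $\Delta\le\|R\|^2/(2\alpha)$. The gap of $\bar x_t$ is therefore governed by $\sigma^2/(2\alpha t)$, with $\sigma^2=\tr\Sigma$, however strong the feedback is. In this sense the decision dependence costs nothing.

The population, however, never meets $\bar x_t$. It meets $x_0,x_1,\ldots$, and averaging needs step sizes so large that the total gap of these points grows like a power of $n$. In a static problem this is harmless, since one can serve the average and keep the iterates internal. With decision-dependent data, serving $\bar x_t$ changes the samples and hence the algorithm. We therefore study the \emph{regret}
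\[
\Reg_n=\sum_{t=0}^{n-1}\EE\,\Delta(x_t)
\]
of the decisions that are actually deployed. Efficiency theory suggests the benchmark $\sigma^2\log n/(2\alpha)$. We show that it cannot be met in general, and we find the exact shortfall.

\begin{center}
\fbox{Having to deploy the iterates multiplies the optimal regret by $1/(1-\rho^2)$.}
\end{center}
Here $\rho$ is the usual measure of feedback strength, recalled below.

\subsection{Summary of Main Results}

The first result gives the minimax regret, including its constant.

\begin{theorem}[Minimax regret, informal; see Theorems~\ref{thm:upper} and~\ref{thm:lip}]\label{thm:inf1}
Let the loss be smooth and $\alpha$-strongly convex, with a gradient that is $\beta$-Lipschitz in $z$ and has variance at most $\sigma^2$. Let $\cD$ be $\gamma$-Lipschitz in the Wasserstein-1 distance, with $\rho:=\gamma\beta/\alpha<1$.
\begin{enumerate}[label=(\roman*)]
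\item \textbf{(Upper bound)} With suitable steps $\eta_t\sim 1/(\alpha(1-\rho^2)t)$, the iterates \eqref{eq:sfb} satisfy
\[
\Reg_n\le\frac{\sigma^2\log n}{2\alpha(1-\rho^2)}+O(1).
\]
\item \textbf{(Lower bound)} As $\min\{n,d\}\to\infty$, every adaptive, randomized policy has worst-case regret at least $1-o(1)$ times the leading term in (i).
\end{enumerate}
\end{theorem}

The lower bound places no restriction on the policy. Momentum, batching, reuse of old data, exploration, and estimation of $W$ are all allowed, and the decisions need not converge.

One may hope that a correct parametric model of the response removes the factor. The second result treats the simplest such model, which contains the example in Figure~1 of \citet{cdd}. It shows that the model helps only over horizons exponential in the dimension.

\begin{theorem}[Phase transition, informal; see Theorem~\ref{thm:affine}]\label{thm:inf2}
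Let $\ell(x,z)=\frac12\|x-z\|^2$ and $\cD(x)=\Nor(\theta+Ax,I)$, where $\theta$ and $A$ are unknown and $\|A\|_{\op}\le\rho$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Subexponential horizons)} If $\log n=o(d)$, the minimax regret is asymptotic to $\frac{d\log n}{2(1-\rho^2)}$.
\item \textbf{(Threshold for efficiency)} The minimax regret is asymptotic to the benchmark $\frac d2\log n$ if and only if $(\log n)/d\to\infty$.
\end{enumerate}
\end{theorem}

Slow convergence in the central limit theorem does not explain this delay. On the same instances, the undeployed average meets the benchmark after a number of rounds that is independent of $d$ (Proposition~\ref{prop:bench}). The effect is also present near every instance. If $W=I-A$ is known to within $r$ in operator norm, the minimax regret in regime (i) is asymptotic to
\[
\tfrac12\tr\big[(I-r^2W^{-1}W^{-\top})^{-1}\big]\log n,
\]
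so the optimal covariance of \citet{cdd} determines the cost of deployment too.

The reason for the factor is as follows. Each observation reduces the uncertainty about the response at the learner's current guess of $\xs$. It also moves that guess. In high dimension the guess moves in a direction along which the response has not yet been observed, and this restores a fraction $\rho^2$ of the uncertainty just removed. Only the remaining fraction $1-\rho^2$ is progress. We make this precise by taking $A$ to be $\rho$ times a random orthogonal matrix and following the posterior in continuous time. The main tool is an entropy inequality on the orthogonal group with an asymptotically sharp constant. It forces the posterior mean to evolve almost as it would in Gaussian linear regression.

Our results have limits. The general upper bound is for a single learner. We do not identify the minimax constant for Lipschitz responses in a fixed small dimension, or for affine responses when $\log n$ and $d$ are of the same order.

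\subsection{Related Work}

\paragraph{Learning with decision-dependent distributions.}
The framework is due to \citet{perdomo}. \citet{mendler} and \citet{dx} analyzed stochastic gradient methods in it. For unconstrained problems, summing their distance bounds gives logarithmic regret with a factor of order $(1-\rho)^{-2}$. The efficiency theory of \citet{cdd} has been followed by inference results for retraining \citep{zhang,gao}, which likewise concern estimators. \citet{fp1} showed that the uniform mixture of the iterates of a no-regret method is nearly stable. That guarantee uses one comparator for all rounds, whereas $\Reg_n$ compares each decision with its own best response. \citet{fp2} find a point with small gap $\Delta$ at a cost that does not involve $1/(1-\rho)$; Theorem~\ref{thm:inf1} shows that the total gap of the deployed points must involve it. \citet{jagadeesan} and \citet{lee} study other notions of regret, based on the performative risk. \citet{khorsandi} prove lower bounds for a class of noiseless retraining schemes.

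\paragraph{Stochastic approximation and adaptive control.}
Averaging achieves efficiency without estimating the Jacobian \citep{pj}. The cumulative cost of the design points was studied by \citet{lr}. They showed that in one dimension an unknown slope is asymptotically free, because it can be estimated along the way; see \citet{wei} for multivariate adaptive schemes and \citet{guo} for self-tuning regulators. Those results fix the instance and let $n\to\infty$. Theorem~\ref{thm:inf2} identifies the horizon at which their conclusion starts to hold uniformly.

Both of our upper bounds use familiar arguments. Theorem~\ref{thm:upper} combines a short inequality for $\Delta$ with the analysis of online gradient descent by \citet{hak}. The policy for very long horizons is a certainty-equivalent regulator \citep{aw}, analyzed as in \citet{lw} and \citet{hak}. The lower bounds are the main contribution.

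\paragraph{Lower bounds.}
Summing estimation lower bounds over time is a standard route to logarithmic regret bounds \citep[e.g.,][]{kz}. It cannot give Theorem~\ref{thm:inf2}, since estimators that meet the benchmark exist. \citet{abrt} found the exact minimax regret of online strongly convex optimization against an adversary who changes the loss in every round; our instances are fixed in advance. \citet{bns} show that a convergent gradient trajectory carries little information about the Hessian. Our proof uses the filtering equations \citep{ls} in the manner of stochastic localization \citep{eldan}, together with the relation between information and filtering error \citep{duncan}.

\subsection{Outline}
Sections~\ref{sec:notation} and~\ref{sec:background} fix the notation and the model. Section~\ref{sec:upper} bounds the regret of \eqref{eq:sfb}. Section~\ref{sec:lower} proves its optimality and the phase transition. The appendices contain the proofs of Proposition~\ref{prop:bench} and of four lemmas.

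\section{Notation and Definitions}\label{sec:notation}

We write $\|\cdot\|$, $\|\cdot\|_{\op}$, and $\|\cdot\|_{\Fr}$ for the Euclidean, operator, and Frobenius norms. The standard basis of $\R^d$ is $e_1,\ldots,e_d$, and $\mathbf B(c,r)$ is the closed ball with center $c$ and radius $r$. Haar measure is the uniform probability measure on the orthogonal group $O(d)$. Throughout,
\[
\kappa:=1/(1-\rho).
\]

\paragraph{Probability measures.}
The Wasserstein-1 distance is $W_1$ and the relative entropy is $\KL$. We use the chain rule for $\KL$, Pinsker's inequality, and the variational inequality
\begin{equation}\label{eq:dv}
\KL(P\,\|\,P')\ge\EE_P\,\varphi-\log\EE_{P'}e^{\varphi}.
\end{equation}
We also use the following Chernoff bounds, valid for $s>0$:
\begin{equation}\label{eq:chi}
\PP(\chi^2_d\ge sd)\le(\sqrt2\,e^{-s/4})^d,\qquad \PP(\chi_d^2\le sd)\le(es)^{d/2}.
\end{equation}

\paragraph{It\^o processes.}
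If $dX_t=u_t\,dt+\langle v_t,dw_t\rangle$ for a standard Brownian motion $w$, we call $u_t$ the \emph{drift} of $X$ and $\|v_t\|^2$ its \emph{variance rate}.

\section{Background on Regret with Decision-Dependent Distributions}\label{sec:background}

Set $G(x,z)=\nabla_x\ell(x,z)$ and $f_x(y)=\EE_{z\sim\cD(x)}\ell(y,z)$. We suppose that $\nabla f_x(y)=\EE_{z\sim\cD(x)}G(y,z)$, so that $R(x)=\nabla f_x(x)$ and $\Delta(x)=f_x(x)-\min_{\cX}f_x$.

\begin{assumption}[Regularity]\label{as:reg}
There are constants $L\ge\alpha>0$ and $\beta,\gamma>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Distribution map)} $W_1(\cD(x),\cD(x'))\le\gamma\|x-x'\|$ for $x,x'\in\cX$.
\item \textbf{(Loss)} Each $f_x$ is $\alpha$-strongly convex on $\cX$ with $L$-Lipschitz gradient, and each $G(x,\cdot)$ is $\beta$-Lipschitz.
\item \textbf{(Feedback strength)} $\rho:=\gamma\beta/\alpha<1$.
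\end{enumerate}
\end{assumption}

Under this assumption,
\begin{equation}\label{eq:dev}
\|\nabla f_x(y)-\nabla f_{x'}(y)\|\le\alpha\rho\|x-x'\|\qquad\text{for all }x,x',y\in\cX,
\end{equation}
and there is a unique equilibrium $\xs$, characterized by $\langle R(\xs),y-\xs\rangle\ge0$ for all $y\in\cX$ \citep[Section~3]{cdd}. We allow $\xs$ to lie on the boundary of $\cX$.

\begin{assumption}[Noise]\label{as:var}
For every $x\in\cX$, we have $\EE_{z\sim\cD(x)}\|G(x,z)-R(x)\|^2\le\sigma^2+L^2\|x-\xs\|^2$.
\end{assumption}

\begin{definition}[Policy]
A \emph{policy} chooses $x_t\in\cX$ as a measurable function of $z_0,\ldots,z_{t-1}$ and an independent random seed, and then observes $z_t\sim\cD(x_t)$. It may depend on the horizon $n$ and on the problem class. It is \emph{bounded} if its decisions always lie in some fixed bounded set.
\end{definition}

All our lower bounds are proved within the following family.

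\begin{example}[Gaussian location problems]
Let $\cX=\R^d$, $\ell(x,z)=\frac12\|x-z\|^2$, and $\cD(x)=\Nor(F(x),I)$ for a \emph{response} $F\colon\R^d\to\R^d$. Then
\[
R(x)=x-F(x),\qquad\Delta(x)=\tfrac12\|x-F(x)\|^2 .
\]
We write $\xi_t=z_t-F(x_t)$ for the noise and consider the classes
\begin{align*}
\cL_d(\rho)&=\{F: F\text{ is $\rho$-Lipschitz and }\|F(0)\|\le\sqrt d\},\\
\cA_d(A_\circ,r)&=\{x\mapsto\theta+Ax:\ \|\theta\|\le\sqrt d,\ \|A-A_\circ\|_{\op}\le r\},\qquad \cA_d(\rho)=\cA_d(0,\rho).
\end{align*}
Every $F\in\cL_d(\rho)$ satisfies Assumptions~\ref{as:reg} and~\ref{as:var} with $\alpha=\beta=L=1$, $\gamma=\rho$, and $\sigma^2=d$, and has $\|\xs\|\le\kappa\sqrt d$. Other values of $\alpha$ and $\sigma$ are obtained by multiplying the loss by $\alpha$ and all lengths by $\sigma/(\alpha\sqrt d)$. This multiplies the regret by $\sigma^2/(\alpha d)$ and gives $\|\xs\|\le\kappa\sigma/\alpha$.
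\end{example}

\begin{definition}[Price of deployment]
The \emph{price} of a class $\mathcal C$ of responses on $\R^d$ is its minimax regret divided by the benchmark:
\[
\Pi_n(\mathcal C)=\frac{2}{d\log n}\ \inf_{\text{policies}}\ \sup_{F\in\mathcal C}\ \Reg_n .
\]
\end{definition}

The next proposition records two classical ways to meet the benchmark. Either the Jacobian is known, or the estimator is not deployed. The proof is in Appendix~\ref{app:bench}.

\begin{proposition}[Benchmark]\label{prop:bench}
Let $F(x)=\theta+Ax$ belong to $\cA_d(\rho)$, and set $W=I-A$ and $x_0=0$. Then for all $t\ge1$:
\begin{enumerate}[label=(\roman*)]
\item The iteration $x_{t+1}=x_t-W^{-1}(x_t-z_t)/(t+1)$ has $\EE\Delta(x_t)=\frac{d}{2t}$.
\item For \eqref{eq:sfb} with $\eta_t=(t+1)^{-2/3}$, the average $\bar x_t=\frac1t\sum_{s<t}x_s$ has $\EE\Delta(\bar x_t)\le\frac d{2t}(1+Ct^{-1/6})$, where $C$ depends only on $\rho$.
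\end{enumerate}
\end{proposition}

\section{Regret of the Unaveraged Method}\label{sec:upper}

The map $R$ is strongly monotone with modulus $\alpha(1-\rho)$. The right step size for regret is set by the larger number $\alpha(1-\rho^2)$.

\begin{theorem}[Regret of SFB]\label{thm:upper}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:var} hold. Set
\[
\mu=\alpha(1-\rho^2),\qquad t_0=\frac{20L^2}{\mu^2},\qquad s_t=t+t_0-\frac{t_0}2\log\Big(1+\frac t{t_0}\Big),\qquad\eta_t=\frac1{\mu s_t}.
\]
Then, for any $x_0\in\cX$ and $n\ge1$, the iterates \eqref{eq:sfb} satisfy
\[
\Reg_n\le\frac{\sigma^2(\log n+3)}{2\alpha(1-\rho^2)}+\frac{10L^2}{\mu}\|x_0-\xs\|^2+\langle R(\xs),x_0-\xs\rangle .
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

We first replace the moving comparator in $\Delta$ by the fixed point $\xs$.

\begin{lemma}[Gap inequality]\label{lem:gap}
Every $x\in\cX$ satisfies $\Delta(x)\le\langle R(x),x-\xs\rangle-\frac\mu2\|x-\xs\|^2$.
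\end{lemma}
\begin{proof}
Strong convexity gives $f_x(x)-f_x(\xs)\le\langle R(x),x-\xs\rangle-\frac\alpha2\|x-\xs\|^2$. For $y\in\cX$, strong convexity, the equilibrium condition, and \eqref{eq:dev} give
\[
f_x(\xs)-f_x(y)\le\langle\nabla f_x(\xs)-R(\xs),\xs-y\rangle-\frac\alpha2\|y-\xs\|^2\le\frac{\alpha\rho^2}2\|x-\xs\|^2 .
\]
Add the two bounds and maximize over $y$.
\end{proof}

Write $\delta_t=x_t-\xs$, $g_t=G(x_t,z_t)$, and $v=R(\xs)$. The projection step satisfies
\[
2\eta_t\langle g_t,\delta_{t+1}\rangle\le\|\delta_t\|^2-\|\delta_{t+1}\|^2-\|\delta_{t+1}-\delta_t\|^2 .
\]
Together with Young's inequality, this gives
\begin{align*}
\langle g_t,\delta_t\rangle+\langle v,\delta_{t+1}-\delta_t\rangle
&=\langle g_t,\delta_{t+1}\rangle+\langle g_t-v,\delta_t-\delta_{t+1}\rangle\\
&\le\frac{\|\delta_t\|^2-\|\delta_{t+1}\|^2}{2\eta_t}+\frac{\eta_t}2\|g_t-v\|^2 .
\end{align*}
By \eqref{eq:dev}, the map $R$ is $2L$-Lipschitz, so $\EE\|g_t-v\|^2\le\sigma^2+5L^2\EE\|\delta_t\|^2$. Taking expectations and using Lemma~\ref{lem:gap}, we obtain
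\begin{equation}\label{eq:onestep}
\EE\Delta(x_t)+\EE\langle v,\delta_{t+1}-\delta_t\rangle\le\frac\mu2\Big(s_t-1+\frac{t_0}{4s_t}\Big)\EE\|\delta_t\|^2-\frac{\mu s_t}2\EE\|\delta_{t+1}\|^2+\frac{\sigma^2}{2\mu s_t}.
\end{equation}
We have $s_t\ge(t+t_0)/2$, and hence $s_t-s_{t-1}\le1-\frac{t_0}{2(t+t_0)}\le1-\frac{t_0}{4s_t}$ for $t\ge1$. The factor in parentheses in \eqref{eq:onestep} is thus at most $s_{t-1}$ for $t\ge1$, and at most $t_0$ for $t=0$. Moreover, since $\log u\le\sqrt u$ and $t_0\ge20$,
\[
\sum_{t<n}\frac1{s_t}\le\sum_{t<n}\Big(\frac1{t+t_0}+\frac{\sqrt{t_0}}{(t+t_0)^{3/2}}\Big)\le\log n+3 .
\]
Summing \eqref{eq:onestep} over $t<n$ and using $\langle v,\delta_n\rangle\ge0$ proves the theorem. \qed

\section{Minimax Optimality}\label{sec:lower}

We now state the two main results in full.

\begin{theorem}[Minimax optimality]\label{thm:lip}
For each $\rho\in(0,1)$,
\[
\Pi_n\big(\cL_d(\rho)\big)\to\frac1{1-\rho^2}\qquad\text{as }\min\{n,d\}\to\infty .
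\]
\end{theorem}

\begin{theorem}[Phase transition]\label{thm:affine}
Fix $\rho\in(0,1)$ and let $n\to\infty$, with $d$ allowed to depend on $n$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{(Subexponential horizons)} If $\log n=o(d)$, then $\Pi_n(\cA_d(\rho))\to1/(1-\rho^2)$. More generally,
\[
\Pi_n\big(\cA_d(A_\circ,r)\big)=\frac1d\tr\big[(I-r^2W_\circ^{-1}W_\circ^{-\top})^{-1}\big]+o(1),
\]
uniformly over all $A_\circ$ and $r\ge0$ such that $W_\circ=I-A_\circ$ is invertible and $r\|W_\circ^{-1}\|_{\op}\le\rho$.
\item \textbf{(Threshold for efficiency)} There is a constant $c>0$, depending only on $\rho$, such that
\[
\Pi_n\big(\cA_d(\rho)\big)\ge1+c\min\Big\{1,\frac d{\log n}\Big\}-o(1).
\]
Conversely, $\Pi_n(\cA_d(\rho))\le1+10\kappa^2\sqrt{d/\log n}$ whenever $\log n\ge36d$. Hence $\Pi_n(\cA_d(\rho))\to1$ if and only if $(\log n)/d\to\infty$.
\end{enumerate}
\end{theorem}

Both theorems follow from one nonasymptotic inequality, which we prove first.

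\subsection{Random Orthogonal Responses}

Fix $m>0$ and $\rho\in(0,1)$. Draw $\theta\sim\Nor(0,I/m)$ and, independently, a Haar matrix $U$. Consider the response $F(x)=\theta+Ax$ with $A=\rho U$. Set
\[
M=[\theta,\ A]\in\R^{d\times(d+1)},\qquad y_t=(1,x_t)\in\R^{d+1},
\]
so that $F(x_t)=My_t$. Along with its decision $x_t$, let the learner issue a \emph{forecast} $\hat z_t\in\R^d$, which is also a function of the seed and of $z_0,\ldots,z_{t-1}$. Define
\[
\cR=\frac1d\sum_{t<n}\EE\|x_t-My_t\|^2,\qquad\cE=\frac1d\sum_{t<n}\EE\|\hat z_t-My_t\|^2,\qquad T=\log\Big(1+\frac nm\Big),
\]
where the expectations include the prior. Thus $\cR$ is $2/d$ times the Bayes regret, and $\cE=\cR$ when $\hat z_t=x_t$.

Given $A$ and the history before round $t$, the vector $\theta$ is Gaussian with covariance $I/(m+t)$. Therefore
\begin{equation}\label{eq:trivial}
\frac1d\sum_{n'\le t<n}\EE\|\hat z_t-My_t\|^2\ge\log\frac{m+n}{m+n'}\qquad\text{for }0\le n'\le n .
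\end{equation}
This bound also holds when $\rho=0$. It gives $\cE\ge T$ and $\cR\ge T$, which is the benchmark. The next theorem says that a policy with moderate regret cannot even forecast the response to its own decisions that well.

\begin{theorem}[Forecasting bound]\label{thm:key}
If $T\ge1$, then every bounded policy and every sequence of forecasts satisfy
\[
\Big(1-\rho^2+108\kappa^2(T/d)^{1/7}\Big)\,\cE\ \ge\ T-\log(1+4\kappa^2\cR).
\]
In particular,
\begin{equation}\label{eq:bayes}
\cR\ge\frac{T-\log(5\kappa^3T)}{1-\rho^2+108\kappa^2(T/d)^{1/7}}.
\end{equation}
\end{theorem}

To prove it, we embed the rounds in continuous time. Set $x_t=x_{\lfloor t\rfloor}$ and $y_t=(1,x_t)$ for real $t\ge0$, and let
\[
Z_t=\int_0^tMy_s\,ds+B_t ,
\]
where $B$ is an independent standard Brownian motion in $\R^d$. The policy receives $z_k=Z_{k+1}-Z_k$, which has the required law. Let $\cF_t$ be generated by the seed and $(Z_s)_{s\le t}$, and write $\EE_t=\EE[\,\cdot\mid\cF_t]$. Define
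\[
\hat M_t=\EE_tM,\qquad V_t=\EE_tU,\qquad Q_t=\EE_t\big[(M-\hat M_t)^\top(M-\hat M_t)\big],\qquad a_t=\frac1d\,y_t^\top Q_ty_t .
\]
The conditional mean minimizes squared error, so
\begin{equation}\label{eq:aE}
\EE\int_0^na_t\,dt\le\cE .
\end{equation}

We use two standard facts of filtering theory \citep[Chapters~7 and~8]{ls}. First, the innovation $w_t=Z_t-\int_0^t\hat M_sy_s\,ds$ is a standard $(\cF_t)$-Brownian motion. Second, the posterior has a density $\pi_t$ with respect to the prior, and
\begin{equation}\label{eq:filter}
\begin{gathered}
\pi_t(M)\propto\exp\Big(\int_0^t\langle My_s,dZ_s\rangle-\frac12\int_0^t\|My_s\|^2ds\Big),\\
d\pi_t(M)=\pi_t(M)\,\langle(M-\hat M_t)y_t,dw_t\rangle .
\end{gathered}
\end{equation}
Because $\theta$ is Gaussian and $U$ is bounded, the posterior quantities below are smooth functions of $\int_0^t dZ_s\,y_s^\top$ and $\int_0^ty_sy_s^\top ds$. We may therefore integrate \eqref{eq:filter} over $M$ and apply It\^o's formula.

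Let $\tilde x_t=\frac1{m+t}\int_0^tx_s\,ds$ and $\tilde z_t=\frac1{m+t}Z_t$. Completing the square in \eqref{eq:filter} shows that
\begin{equation}\label{eq:cond}
\theta\mid(\cF_t,U)\ \sim\ \Nor\Big(\tilde z_t-\rho U\tilde x_t,\ \frac{I}{m+t}\Big).
\end{equation}
Since $U^\top U=I$, it follows that for every $y=(s,x)\in\R\times\R^d$,
\begin{equation}\label{eq:Q}
y^\top Q_ty=\frac{s^2d}{m+t}+\rho^2(x-s\tilde x_t)^\top(I-V_t^\top V_t)(x-s\tilde x_t).
\end{equation}
The posterior of $U$ has a positive density, so $\|V_t\|_{\op}<1$ and $Q_t$ is invertible.

The quantity that we track is the uncertainty about the response at the learner's current guess of the equilibrium. Let $\hat x_t$ be the fixed point of the posterior mean response, and set
\[
\hat y_t=(1,\hat x_t),\qquad p_t=\hat y_t^\top Q_t\hat y_t .
\]
Thus $\hat x_t=\hat M_t\hat y_t$. This point exists and is unique because $\|(I-\rho V_t)^{-1}\|_{\op}\le\kappa$.

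We need two lemmas, proved in Appendices~\ref{app:drift} and~\ref{app:entropy}. The first says that $\log p_t$ falls at rate at most $(1-\rho^2)a_t$, up to error terms. The errors are controlled by a process $b_t$ that also appears in the drift of $\log\det Q_t$.

\begin{lemma}[Two drifts]\label{lem:drift}
There is an adapted process $b_t\ge0$ with the following properties, in which $b_t'=b_t+a_t/d$.
\begin{enumerate}[label=(\roman*)]
\item The drift of $-\log\det Q_t$ equals $a_t+b_t$.
\item The variance rate of $\log p_t$ is at most $20\kappa^2b_t'$. Whenever $\|V_t\|_{\Fr}\le\eps\sqrt d/2$, its drift is at least
\[
-(1-\rho^2+\kappa\eps)\,a_t-\kappa^2\big(8\sqrt{a_tb'_t}+17b'_t\big).
\]
\end{enumerate}
\end{lemma}

The second lemma bounds the determinant by the information that has been acquired about $U$. Its constant must tend to one, since the slack in it is what bounds $b_t$.

\begin{lemma}[Entropy on the orthogonal group]\label{lem:entropy}
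Let $0<\eps\le1/10$ and $d\ge6/\eps^2$. If a probability measure on $O(d)$ has mean $V$ and relative entropy $H\le\eps^3d^2/16$ with respect to Haar measure, then
\[
-(1-5\eps)\log\det(I-V^\top V)\le\frac{2H}d .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
We may assume $\cE<\infty$. Set $\eps=(T/d)^{2/7}$. If $\eps>1/10$, the coefficient of $\cE$ exceeds one and the first claim follows from $\cE\ge T$. So assume $\eps\le1/10$. Then $d\eps^2=T\eps^{-3/2}\ge6$.

\paragraph{Step 1 (Information).}
Let $q_t$ be the posterior density of $U$ with respect to Haar measure, and let $H_t=\int q_t\log q_t$. Integrating \eqref{eq:filter} over $\theta$ with the help of \eqref{eq:cond} gives
\[
dq_t(U)=q_t(U)\,\langle\rho(U-V_t)(x_t-\tilde x_t),dw_t\rangle .
\]
By It\^o's formula and \eqref{eq:Q}, the drift of $H_t$ is
\[
\frac12\EE_t\|\rho(U-V_t)(x_t-\tilde x_t)\|^2=\frac d2\,\tilde a_t,\qquad\text{where }\ \tilde a_t:=a_t-\frac1{m+t}\ge0 .
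\]
Let $\tau=\min\big\{n,\ \inf\{t:H_t\ge\eps^3d^2/16\}\big\}$. The process $H$ is continuous and nonnegative, with $H_0=0$. Localization and Fatou's lemma, followed by Markov's inequality and \eqref{eq:aE}, give
\begin{equation}\label{eq:H}
\EE H_\tau\le\frac d2\,\EE\int_0^\tau\tilde a_t\,dt,\qquad\PP(\tau<n)\le\frac{8\cE}{\eps^3d}.
\end{equation}

\paragraph{Step 2 (The errors are small).}
Set $\Phi_t=-\log\det(I-V_t^\top V_t)$, so that $\Phi_0=0$. By \eqref{eq:Q}, we have $\det Q_t=\frac{d}{m+t}\rho^{2d}e^{-\Phi_t}$. Lemma~\ref{lem:drift}(i) then shows that $\Phi_t$ has drift $\tilde a_t+b_t$. For $t\le\tau$, Lemma~\ref{lem:entropy} gives
\begin{equation}\label{eq:Phi}
\|V_t\|_{\Fr}^2\le\Phi_t\le(1+10\eps)\frac{2H_t}d\le\frac{\eps^2d}4 .
\end{equation}
Thus $\Phi$ is bounded up to time $\tau$, and localization yields
\[
\EE\int_0^\tau(\tilde a_t+b_t)\,dt=\EE\Phi_\tau\le(1+10\eps)\,\EE\int_0^\tau\tilde a_t\,dt ,
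\]
where the inequality uses \eqref{eq:H} and \eqref{eq:Phi}. Subtracting the integral of $\tilde a_t$ and using $1/d\le\eps$, we conclude that
\begin{equation}\label{eq:b}
\EE\int_0^\tau b'_t\,dt\le11\eps\,\cE .
\end{equation}

\paragraph{Step 3 (Uncertainty falls slowly).}
By \eqref{eq:Phi}, Lemma~\ref{lem:drift}(ii) applies on $[0,\tau]$. By \eqref{eq:b}, the stopped martingale part of $\log p_t$ is square integrable. The Cauchy--Schwarz inequality, \eqref{eq:aE}, and \eqref{eq:b} now give
\begin{equation}\label{eq:slow}
\EE\log\frac{p_0}{p_\tau}\le\Big(1-\rho^2+\kappa\eps+\kappa^2\big(8\sqrt{11\eps}+187\eps\big)\Big)\cE\le\big(1-\rho^2+100\kappa^2\sqrt\eps\big)\cE .
\end{equation}

\paragraph{Step 4 (Small regret forces it to fall).}
By \eqref{eq:cond}, we have $\hat x_t=\tilde z_t+\rho V_t(\hat x_t-\tilde x_t)$. Hence
\[
(I-\rho V_t)(\hat x_t-\tilde x_t)=\tilde z_t-\tilde x_t=\frac1{m+t}\Big(B_t-\int_0^t(x_s-My_s)\,ds\Big).
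\]
Inserting this in \eqref{eq:Q} gives
\[
(m+\tau)\,p_\tau\le d+2\kappa^2\frac{\|B_\tau\|^2}{m+\tau}+2\kappa^2\int_0^n\|x_s-My_s\|^2ds .
\]
The process $\|B_t\|^2/(m+t)-d\log(1+t/m)$ is a supermartingale in the filtration generated by the seed, $M$, and $B$, and $\tau$ is a bounded stopping time for that filtration. Since $T\le\cR$, we obtain $\EE[(m+\tau)p_\tau]\le d(1+4\kappa^2\cR)$. Also $p_0=d/m$. Jensen's inequality and \eqref{eq:H} therefore give
\begin{equation}\label{eq:fast}
\EE\log\frac{p_0}{p_\tau}\ge\EE\log\Big(1+\frac\tau m\Big)-\log(1+4\kappa^2\cR)\ge T-\frac{8T}{\eps^3d}\,\cE-\log(1+4\kappa^2\cR).
\end{equation}
Because $T/(\eps^3d)=\sqrt\eps=(T/d)^{1/7}$, the first claim follows from \eqref{eq:slow} and \eqref{eq:fast}.

For \eqref{eq:bayes}, take $\hat z_t=x_t$. If $\cR\ge\kappa T$, the bound holds because $\kappa\ge1/(1-\rho^2)$. Otherwise $1+4\kappa^2\cR\le5\kappa^3T$, and it follows from the first claim.
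\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

The upper bound is Theorem~\ref{thm:upper} with $x_0=0$. For the lower bound, Theorem~\ref{thm:key} alone covers only $\log n=o(d)$. To reach all horizons, we build a response that shows a fresh orthogonal matrix at each of many scales around its equilibrium.

Fix $\rho'\in(0,\rho)$ and a policy. Set
\begin{gather*}
K=e^{2/(\rho-\rho')},\qquad\lambda=\sqrt{\min\{d,\log n\}},\qquad N=\Big\lfloor\frac{\log n}{2\lambda}\Big\rfloor,\\
r_j=\sqrt d\,e^{-\lambda j},\qquad m_j=\frac{16\kappa^2K^2d}{r_j^2},\qquad n_j=\Big\lfloor\frac d{100\,r_{j+1}^2}\Big\rfloor .
\end{gather*}
Then $\lambda\to\infty$, $N\to\infty$, $\lambda=o(d)$, and $n_{N-1}\le n$. We take $\min\{n,d\}$ large, so that in particular $e^\lambda\ge2K$ and $m_j\le n_j$. Implicit constants below depend only on $\rho$ and $\rho'$, and all $o(1)$ terms are uniform in $j$ and in the policy.

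\paragraph{Step 1 (A nested response).}
For $1\le j\le N$, let $A_j=\rho'U_j$ with $U_j$ Haar. Let $\theta_j$ have the law $\Nor(0,I/m_j)$ conditioned on
\begin{equation}\label{eq:good}
\|\theta_j\|\le2\sqrt{d/m_j}=\frac{r_j}{2\kappa K}.
\end{equation}
All these variables are independent. Start from $F_0=0$, $A_0=0$, and $c_0=0$, and define
\begin{align*}
\chi_j(x)&=\proj_{[0,1]}\Big(\frac{\log(r_j/\|x-c_{j-1}\|)}{\log K}\Big),&
\phi_j(x)&=\chi_j(x)(x-c_{j-1}),\\
F_j&=F_{j-1}+\theta_j+(A_j-A_{j-1})\phi_j,&
c_j&=c_{j-1}+(I-A_j)^{-1}\theta_j .
\end{align*}
The cutoff $\chi_j$ equals one on $\mathbf B(c_{j-1},r_j/K)$ and zero outside $\mathbf B(c_{j-1},r_j)$, so $\|\phi_j\|\le r_j$. By \eqref{eq:good}, we have $\|c_j-c_{j-1}\|\le r_j/(2K)$, and hence
\begin{equation}\label{eq:nest}
\mathbf B(c_j,r_{j+1})\subset\mathbf B(c_{j-1},r_j/K).
\end{equation}

We claim that $F_j$ is $\rho$-Lipschitz and that $F_j(x)=c_j+A_j(x-c_j)$ on $\mathbf B(c_j,r_{j+1})$. This is clear for $j=0$. If it holds for $j-1$, then on $\mathbf B(c_{j-1},r_j)$ we have
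\begin{equation}\label{eq:local}
F_j(x)=c_{j-1}+\theta_j+\big((1-\chi_j(x))A_{j-1}+\chi_j(x)A_j\big)(x-c_{j-1}).
\end{equation}
Almost everywhere, the Jacobian of this map has norm at most $\rho'+2/\log K=\rho$. Outside the ball, $F_j=F_{j-1}+\theta_j$. Since $F_j$ is locally Lipschitz, it is therefore $\rho$-Lipschitz. The affine formula follows from \eqref{eq:nest} and \eqref{eq:local}, which proves the claim.

Since $F_N(c_N)=c_N$ and $\|c_N\|\le r_1$, we also have $\|F_N(0)\|\le2r_1\le\sqrt d$. Thus $F_N\in\cL_d(\rho)$. Run the policy on the random response $F_N$ and set
\[
S_j=\sum_{n_{j-1}\le t<n_j}\EE\|x_t-F_N(x_t)\|^2 .
\]
We will prove that
\begin{equation}\label{eq:Sj}
S_j\ge(1-o(1))\frac{2\lambda d}{1-\rho'^2}\qquad\text{for }1\le j\le N-1 .
\end{equation}
The Bayes regret is at least $\frac12\sum_jS_j$, and $2\lambda(N-1)=(1-o(1))\log n$. So \eqref{eq:Sj} gives the theorem once we let $\rho'\uparrow\rho$.

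\paragraph{Step 2 (An affine problem at each scale).}
Fix $j$. Remove the nonlinear terms at finer scales by setting
\[
\tilde F=F_j+\sum_{i>j}\theta_i=h+\theta_j+A_j\phi_j,\qquad\text{where }\ h=F_{j-1}-A_{j-1}\phi_j+\sum_{i>j}\theta_i .
\]
By \eqref{eq:good} and \eqref{eq:nest},
\begin{equation}\label{eq:close}
\|\tilde F-F_j\|\le r_{j+1},\qquad\|\tilde F-F_N\|\le4r_{j+1}\mathbf 1_{\mathbf B(c_j,r_{j+1})} .
\end{equation}
Let $\PP$ be the joint law of the parameters and the first $n_j$ rounds under the response $F_N$. Let $\tilde\PP$ be the corresponding law when the response is $\tilde F$ and $\theta_j\sim\Nor(0,I/m_j)$ is left unconditioned. Write $\cG$ for the event \eqref{eq:good} at this index $j$. The bounds \eqref{eq:close} hold on $\cG$, and $\tilde\PP(\cG^c)\le e^{-d/2}$ by \eqref{eq:chi}.

The maps $h$ and $\phi_j$ do not depend on $(\theta_j,U_j)$. We may treat the parameters at all other scales as part of the seed. Under $\tilde\PP$, the decisions $x'_t=\phi_j(x_t)$ and the observations $z_t-h(x_t)$ then form a bounded policy for the response $x'\mapsto\theta_j+A_jx'$. Theorem~\ref{thm:key} applies to it with parameters $\rho'$, $m_j$, and $n_j$, for which $T=2\lambda+O(1)$.

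\paragraph{Step 3 (Finer scales are invisible).}
On $\cG$, the inclusion $x_t\in\mathbf B(c_j,r_{j+1})$ implies
\[
\|(I-A_j)x_t'-\theta_j\|=\|(I-A_j)(x_t-c_j)\|\le2r_{j+1}.
\]
Under $\tilde\PP$, given $U_j$, the enlarged seed, and the past, the vector $\theta_j$ is Gaussian with covariance $I/(m_j+t)$. Here $m_j+t\le2n_j$ for $t<n_j$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Hence, by \eqref{eq:chi},
\[
\tilde\PP\big(\cG\cap\{x_t\in\mathbf B(c_j,r_{j+1})\}\big)\le\PP(\chi_d^2\le0.08\,d)\le e^{-d/2}.
\]
The parameters have the same law under $\tilde\PP(\cdot\mid\cG)$ and under $\PP$. The chain rule and \eqref{eq:close} give
\[
\KL\big(\tilde\PP(\cdot\mid\cG)\,\|\,\PP\big)\le\tfrac12\,n_j\,(4r_{j+1})^2\cdot2e^{-d/2}\le d\,e^{-d/2}.
\]
By Pinsker's inequality, the total variation distance between $\tilde\PP$ and $\PP$ is at most $e^{-d/5}$ for large $d$.

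Define $\zeta_t=\min\{\|x_t-\tilde F(x_t)\|,\,4r_j\}$ and $Y=\sum_{t<n_j}\zeta_t^2$, so that $Y\le de^{2\lambda}$. The rounds $t<n_{j-1}$ contribute at most $d$ to $Y$. On the remaining rounds we use \eqref{eq:close} and Minkowski's inequality. This yields
\begin{equation}\label{eq:Y}
\tilde\EE Y\le\EE Y+de^{2\lambda-d/5}\le2d+\big(\sqrt{S_j}+\sqrt d\big)^2 .
\end{equation}

\paragraph{Step 4 (Applying the forecasting bound).}
In the affine problem, use the forecast
\[
\hat z_t=\proj_{\mathbf B(0,2r_j)}\big(x_t-h(x_t)\big).
\]
On $\cG$, the target $\theta_j+A_jx_t'$ lies in this ball, so the forecast error is at most $\zeta_t$.

Next consider the residual $x_t'-\theta_j-A_jx_t'$ on $\cG$. Its norm is always at most $3r_j$. Put $u=\|x_t-c_{j-1}\|$. If $u\le r_j/K$, the residual equals $x_t-F_j(x_t)$ by \eqref{eq:local}. Otherwise its norm is at most $5u/2$, while
\[
\|x_t-F_j(x_t)\|\ge\|x_t-c_j\|/\kappa\ge u/(2\kappa).
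\]
In both cases, \eqref{eq:close} shows that the residual has norm at most $5\kappa(\zeta_t+r_{j+1})$.

On $\cG^c$, the forecast error and the residual both have norm at most $3r_j+\|\theta_j\|$. By the Cauchy--Schwarz inequality, this event contributes $O(n_jr_j^2e^{-d/4})=o(d)$ to the expected sums of their squares.

With $v=1+\tilde\EE Y/d$, we conclude that $\cE\le v$ and $\cR=O(v)$. Theorem~\ref{thm:key} now gives
\[
(1-\rho'^2+o(1))\,v+\log v\ge2\lambda-O(1).
\]
Hence $v\ge(1-o(1))\,2\lambda/(1-\rho'^2)$, and \eqref{eq:Sj} follows from \eqref{eq:Y}. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}

We need two further lemmas, proved in Appendices~\ref{app:trunc} and~\ref{app:ce}.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $n\ge2$ and $m=24\log n$, and let $\mathcal S$ be a set of matrices of operator norm at most $\rho$. Suppose that a policy has regret at most $\mathsf r$ on every response $\theta+Ax$ with $\|\theta\|\le\sqrt d$ and $A\in\mathcal S$. Then there is a bounded policy whose regret, averaged over $\theta\sim\Nor(0,I/m)$, is at most $(1+1/n)\mathsf r+26\kappa^2d$ for every $A\in\mathcal S$.
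\end{lemma}

\begin{lemma}[Certainty equivalence]\label{lem:ce}
For $n\ge2$ and $\nu\ge6$, there is a policy that satisfies
\[
2(1-3/\nu)\Reg_n\le d\log n+2\nu\kappa^2d^2\qquad\text{on all of }\cA_d(\rho).
\]
\end{lemma}

By Lemma~\ref{lem:trunc}, it suffices to prove the lower bounds for the Bayes regret of bounded policies, with $m=24\log n$. For this choice, $T=(1-o(1))\log n$.

\paragraph{Step 1 (Normal form).}
Substitute $x'=W_\circ x$ and $z'=z-x+x'$. The response becomes $\theta+A'x'$ with $A'=(A-A_\circ)W_\circ^{-1}$, and neither the noise nor the gap changes. The constraint becomes $A'^\top A'\preceq r^2W_\circ^{-\top}W_\circ^{-1}$. After an orthogonal change of coordinates, and dropping the primes, the class is described by
\[
\|\theta\|\le\sqrt d,\qquad A^\top A\preceq\diag(\rho_1^2,\ldots,\rho_d^2),
\]
where $\rho_i\le\rho$ are the singular values of $rW_\circ^{-1}$. Set $P=\diag(1-\rho_i^2)$. Part (i) asserts that the price of this class is $\frac1d\tr P^{-1}+o(1)$.

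\paragraph{Step 2 (Upper bound in (i)).}
Let $s_t=t+\kappa\sqrt{\log n}$ and $x_0=0$, and run
\[
x_{t+1}=x_t-s_t^{-1}P^{-1}(x_t-z_t).
\]
Write $\delta_t=x_t-\xs$ and $\|\delta\|_P^2=\delta^\top P\delta$. Since $R(x_t)=\delta_t-A\delta_t$, the constraint on $A$ gives $\|R(x_t)\|^2\le2\langle R(x_t),\delta_t\rangle-\|\delta_t\|_P^2$. Expanding the update and using $\|P^{-1}\|_{\op}\le\kappa$, we find
\[
s_t\EE\|\delta_{t+1}\|_P^2\le(s_t-1)\EE\|\delta_t\|_P^2-\Big(1-\frac\kappa{s_t}\Big)\EE\|R(x_t)\|^2+\frac{\tr P^{-1}}{s_t}.
\]
Summing over $t<n$ gives the required bound:
\[
2\big(1-1/\sqrt{\log n}\big)\Reg_n\le(1+\log n)\tr P^{-1}+\kappa^3d\sqrt{\log n}.
\]

\paragraph{Step 3 (Lower bound in (i)).}
Fix an integer $k\ge1$ and round each $\rho_i$ down to a multiple of $\rho/k$. This divides the coordinates into blocks of sizes $d_0,\ldots,d_k$, with values $\bar\rho_l=l\rho/k$. Let $A$ be block diagonal with blocks $\bar\rho_lU_l$, where the $U_l$ are independent Haar matrices.

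The regret is a sum over the blocks. For any one block, the parameters and noise of the others can be included in the seed, so \eqref{eq:bayes} applies to it; when $\bar\rho_l=0$ we use \eqref{eq:trivial} instead. If $d_l\ge d/k^2$, then $T=o(d_l)$, and the block contributes at least
\[
(1-o(1))\frac{d_l\log n}{2(1-\bar\rho_l^2)} .
\]
The other blocks contain at most $2d/k$ coordinates in total. Rounding changes each $1/(1-\rho_i^2)$ by at most $2\kappa^2/k$. The price is therefore at least $\frac1d\tr P^{-1}-4\kappa^2/k-o(1)$. Letting $k\to\infty$ proves (i).

\paragraph{Step 4 (Part (ii)).}
Take $A=\rho U$ with $U$ Haar, and define $c_0$ by $108\kappa^2c_0^{1/7}=\rho^2/2$. Let $n'\le n$ be the largest integer with $T':=\log(1+n'/m)\le c_0d$. Then $T'\ge\min\{T,c_0d\}-1$.

By \eqref{eq:bayes}, the first $n'$ rounds contribute at least $(1+\rho^2/2)T'-2\log(5\kappa^3T)$ to $\cR$. (If $T'<1$, or if the numerator in \eqref{eq:bayes} is negative, this quantity is negative.) By \eqref{eq:trivial}, the later rounds contribute at least $T-T'$. Thus
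\[
\cR\ge T+\frac{\rho^2}2\min\{T,c_0d\}-O(\log\log n),
\]
which gives the lower bound. The upper bound is Lemma~\ref{lem:ce} with $\nu=\sqrt{(\log n)/d}\ge6$, because
\[
\frac{1+2\kappa^2/\nu}{1-3/\nu}\le1+\frac{10\kappa^2}\nu .
\]
This finishes the proof of Theorem~\ref{thm:affine}. \qed

\appendix

\section{Proof Deferred from Section~\ref{sec:background}}\label{app:bench}

We prove Proposition~\ref{prop:bench}. Write $\delta_t=x_t-\xs$, so that $x_t-z_t=W\delta_t-\xi_t$.

In (i), the update reads $(t+1)W\delta_{t+1}=tW\delta_t+\xi_t$. Hence $R(x_t)=\frac1t\sum_{s<t}\xi_s$, and the claim follows.

For (ii) we follow \citet{pj}; implicit constants depend only on $\rho$. Since $\|I-\eta_tW\|_{\op}\le1-\eta_t/\kappa$, we have
\[
\EE\|\delta_{t+1}\|^2\le(1-\eta_t/\kappa)\,\EE\|\delta_t\|^2+d\eta_t^2 .
\]
As $\|\delta_0\|^2\le\kappa^2d$, induction gives $\EE\|\delta_t\|^2=O(d\eta_t)$. Summation by parts yields
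\[
tR(\bar x_t)-\sum_{s<t}\xi_s=\sum_{s<t}\frac{\delta_s-\delta_{s+1}}{\eta_s}=\frac{\delta_0}{\eta_0}-\frac{\delta_t}{\eta_{t-1}}+\sum_{s=1}^{t-1}\Big(\frac1{\eta_s}-\frac1{\eta_{s-1}}\Big)\delta_s .
\]
The right side has $L^2$ norm $O(\sqrt d\,t^{1/3})$, while $\sum_{s<t}\xi_s$ has $L^2$ norm $\sqrt{dt}$. This proves (ii). \qed

\section{Proofs Deferred from Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:drift}}\label{app:drift}

We suppress the time index. All sums run over $k=1,\ldots,d$, and $w_k$ is the $k$th coordinate of $w$.

\paragraph{Step 1 (The determinant).}
By \eqref{eq:filter},
\[
d\hat M=\sum_kD_k\,dw_k,\qquad D_k=\EE_t\big[\langle e_k,(M-\hat M)y\rangle\,(M-\hat M)\big].
\]
These matrices satisfy $\sum_kD_k^\top e_k=Qy$. Define
\[
N_k=D_k-\frac1d\,e_k(Qy)^\top .
\]
The subtracted term is the update of Gaussian linear regression. We have $\sum_kN_k^\top e_k=0$, and hence
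\[
\sum_kD_k^\top D_k=\frac1d\,Qyy^\top Q+\sum_kN_k^\top N_k .
\]
Now $Q=\EE_t[M^\top M]-\hat M^\top\hat M$, and the first term is a martingale. So there are symmetric matrices $S_k$ with
\[
dQ=\sum_kS_k\,dw_k-\sum_kD_k^\top D_k\,dt .
\]
Put $\tilde N_k=N_kQ^{-1/2}$ and $\tilde S_k=Q^{-1/2}S_kQ^{-1/2}$. By It\^o's formula, $-\log\det Q$ has drift $a+b$, where
\[
b:=\sum_k\|\tilde N_k\|_{\Fr}^2+\frac12\sum_k\|\tilde S_k\|_{\Fr}^2 .
\]
This proves (i).

\paragraph{Step 2 (The drift of $\log p$).}
Let $\hat W=I-\rho V$, and let $J\colon\R^d\to\R^{d+1}$ be the map $Jx=(0,x)$. Applying It\^o's product rule to $\hat x=\hat M\hat y$ gives
\[
d\hat x=\sum_kh_k\,dw_k+\hat W^{-1}\sum_kD_kJh_k\,dt,\qquad h_k=\hat W^{-1}D_k\hat y .
\]
Introduce
\[
\omega=\frac{Q^{1/2}\hat y}{\sqrt p},\qquad\Gamma=Q^{1/2}J\hat W^{-1},\qquad C=\frac1{\sqrt p}\,[D_1\hat y,\ldots,D_d\hat y].
\]
Then $\|\omega\|=1$ and $Q^{1/2}Jh_k=\sqrt p\,\Gamma Ce_k$. Also $\|\Gamma\|_{\op}\le\kappa$, because $J^\top QJ=\rho^2(I-V^\top V)$ by \eqref{eq:Q}. Expand
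\[
dp=\hat y^\top dQ\,\hat y+d\hat y^\top Q\,d\hat y+2\hat y^\top dQ\,d\hat y+2\hat y^\top Q\,d\hat y,\qquad d\hat y=J\,d\hat x .
\]
It follows that $\log p$ has variance rate
\[
\Theta=\sum_k\big(\omega^\top\tilde S_k\omega+2\omega^\top\Gamma Ce_k\big)^2
\]
and drift
\begin{equation}\label{eq:drift}
\underbrace{\|\Gamma C\|_{\Fr}^2-\|C\|_{\Fr}^2}_{\mathrm I}
+\underbrace{2\sum_k\omega^\top\tilde S_k\Gamma Ce_k}_{\mathrm{II}}
+\underbrace{2\omega^\top\Gamma\sum_kD_kQ^{-1/2}\Gamma Ce_k}_{\mathrm{III}}
-\frac\Theta2 .
\end{equation}
In term I, $\|C\|_{\Fr}^2$ is the uncertainty removed by the observation, and $\|\Gamma C\|_{\Fr}^2$ is the uncertainty restored by the motion of $\hat x$.

\paragraph{Step 3 (The main term).}
Write $C=cI+C'$, where $c=y^\top Q\hat y/(d\sqrt p)$ and $C'$ has columns $\tilde N_k\omega$. Then $dc^2\le a$ by the Cauchy--Schwarz inequality, $\|C'\|_{\Fr}^2\le b$, and $\tr C'=0$. Consequently
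\begin{equation}\label{eq:C}
\|C\|_{\Fr}^2\le dc^2+b\le a+b,\qquad\|C\|_{\op}^2\le2b'.
\end{equation}
Suppose that $\|V\|_{\Fr}\le\eps\sqrt d/2$. Since $\hat W^{-1}-I=\rho\hat W^{-1}V$ and $1+\rho\kappa=\kappa$,
\[
\|\Gamma\|_{\Fr}\ge\rho\sqrt{d-\|V\|_{\Fr}^2}-\rho^2\kappa\|V\|_{\Fr}\ge\rho\big(\sqrt d-\kappa\|V\|_{\Fr}\big).
\]
Hence $\|\Gamma\|_{\Fr}^2\ge(\rho^2-\kappa\eps)d$. Using also $\|\Gamma\|_{\Fr}\le\kappa\sqrt d$, we obtain
\begin{align*}
\mathrm I&\ge c^2\|\Gamma\|_{\Fr}^2-2|c|\,\|\Gamma\|_{\Fr}\|\Gamma C'\|_{\Fr}-dc^2-b\\
&\ge-(1-\rho^2+\kappa\eps)\,a-2\kappa^2\sqrt{ab}-b .
\end{align*}

\paragraph{Step 4 (The remaining terms).}
By \eqref{eq:C} and the Cauchy--Schwarz inequality,
\[
|\mathrm{II}|\le2\kappa\sqrt{2b(a+b)}\le3\kappa^2\big(\sqrt{ab'}+b'\big).
\]
For term III, write
\[
\sum_kD_kQ^{-1/2}\Gamma Ce_k=\frac1d\,C^\top\Gamma^\top Q^{1/2}y+\sum_k\tilde N_k\Gamma Ce_k .
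\]
As $\|Q^{1/2}y\|^2=da$, this vector has norm at most
\[
\kappa\sqrt{a+b}\,\big(\sqrt{a/d}+\sqrt b\big)\le\kappa\sqrt{2b'(a+b)} .
\]
So $|\mathrm{III}|\le3\kappa^2(\sqrt{ab'}+b')$. Finally,
\[
\Theta\le2\sum_k\|\tilde S_k\|_{\Fr}^2+8\|C^\top\Gamma^\top\omega\|^2\le4b+16\kappa^2b'\le20\kappa^2b'.
\]
Inserting these bounds in \eqref{eq:drift} proves (ii). \qed

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}

Let $\psi(s)=-\log(1-s)$. This function is convex and increasing, with $\psi(0)=0$.

\paragraph{Step 1 (One sphere).}
Let $k\ge1$, and consider a probability measure on the unit sphere of $\R^{k+1}$ whose mean has norm $v$. We claim that its relative entropy with respect to the uniform measure is at least $\frac k2\psi(v^2)$.

Under the uniform measure, a coordinate $X$ has density proportional to $(1-x^2)^{k/2-1}$. Let $\Lambda(s)=\log\EE e^{sX}$, and let $\EE^s$ denote expectation under the law tilted by $e^{sX}$. Integrating the derivative of $(1-x^2)^{k/2}e^{sx}$ over $[-1,1]$ gives, for $s\ge0$,
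\[
k\Lambda'(s)=s\,(1-\EE^sX^2)\le s\,\big(1-\Lambda'(s)^2\big).
\]
The convex conjugate $\Lambda^*$ has derivative $s$ at $v=\Lambda'(s)$, so $(\Lambda^*)'(v)\ge kv/(1-v^2)$. Integrating from zero gives $\Lambda^*(v)\ge\frac k2\psi(v^2)$. By \eqref{eq:dv}, the relative entropy is at least $\Lambda^*(v)$, which proves the claim.

\paragraph{Step 2 (One column at a time).}
Let $U$ have the given law, with columns $u_1,\ldots,u_d$. Multiplying on both sides by fixed orthogonal matrices, we may assume that $V=\diag(v_1,\ldots,v_d)$. We must show that
\[
H\ge\tfrac12(1-5\eps)\,d\sum_j\psi(v_j^2).
\]

Reveal the columns in any fixed order. Let $k_j$ be the number of columns revealed after $u_j$, and let $P_j$ be the projection onto the orthogonal complement of those revealed before it. Under Haar measure, $u_j$ is conditionally uniform on the unit sphere in the range of $P_j$, a space of dimension $k_j+1$. The chain rule gives $H=\sum_jH_j$, where $H_j\ge0$ is the expected conditional relative entropy of $u_j$.

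Let $\bar u_j$ be the conditional mean of $u_j$ given the earlier columns. If $k_j\ge1$, Step~1 and Jensen's inequality give $H_j\ge\frac{k_j}2\psi(\EE\|\bar u_j\|^2)$. Moreover $v_j=\EE\langle P_je_j,\bar u_j\rangle$, so
\[
v_j^2\le c_j\,\EE\|\bar u_j\|^2,\qquad\text{where }\ c_j:=\EE\|P_je_j\|^2=\EE U_{jj}^2+\sum_{l\text{ after }j}\EE U_{jl}^2\le1 .
\]
Convexity gives $\psi(c_js)\le c_j\psi(s)$. Therefore
\begin{equation}\label{eq:col}
H_j\ge\frac{k_j}{2c}\,\psi(v_j^2)\qquad\text{for every positive }c\ge c_j .
\end{equation}
This also holds, trivially, when $k_j=0$.

\paragraph{Step 3 (Few diagonal entries are large).}
Call an index $j$ \emph{heavy} if $\EE U_{jj}^2>\eps^2$, and \emph{light} otherwise. Suppose that at least $\lceil\eps d\rceil$ indices are heavy, and reveal that many heavy columns first. Each of them has $k_j+1\ge d/2$. Under the conditional Haar law, the even moments of $U_{jj}$ are at most those of $\Nor(0,2/d)$, so $\exp(dU_{jj}^2/8)$ has mean at most $\sqrt2$. By \eqref{eq:dv} and $d\eps^2\ge6$,
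\[
H_j>\frac{d\eps^2}8-\frac{\log2}2\ge\frac{d\eps^2}{16}.
\]
Summing gives $H>\eps^3d^2/16$, contrary to the hypothesis. Hence the number $d'$ of light indices exceeds $(1-\eps)d$.

\paragraph{Step 4 (A random order).}
Reveal all heavy columns first, and then the light columns in a uniformly random order. We average \eqref{eq:col} over this order.

For heavy $j$, take $c=1$ and note that $k_j\ge d'\ge(1-\eps)d$.

For light $j$, take $c=\eps^2+\sum_{l\text{ after }j}\EE U_{jl}^2$. The number $k_j$ is uniform on $\{0,\ldots,d'-1\}$. Each row of $U$ is a unit vector, so the conditional mean of $c$ given $k_j$ is at most $\eps^2+k_j/(d'-1)$. By Jensen's inequality, the conditional mean of $k_j/c$ is therefore at least $(d'-1)/(1+\eps)$ whenever $k_j\ge\eps(d'-1)$. That event has probability at least $1-\eps-1/d'\ge1-2\eps$, and $d'-1\ge(1-2\eps)d$. So the mean of $k_j/c$ is at least
\[
\frac{(1-2\eps)^2}{1+\eps}\,d\ge(1-5\eps)\,d .
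\]
The identity $H=\sum_jH_j$ holds for every order, so summing over $j$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:trunc}}\label{app:trunc}

Follow the given policy until it first proposes a decision of norm greater than $D=\kappa(n+1)\sqrt d$. From that round on, deploy the origin.

Suppose first that $\|\theta\|\le\sqrt d$. A decision of norm greater than $D$ has gap at least $n^2d/2$, so the switch occurs with probability at most $2\mathsf r/(n^2d)$. The origin has gap at most $d/2$. The new regret is thus at most $\mathsf r+\mathsf r/n$.

If $\|\theta\|>\sqrt d$, every residual has norm at most $2D+\|\theta\|\le5\kappa n\|\theta\|$. By \eqref{eq:chi}, this case has probability at most $\sqrt2\,n^{-6}$. Since $\EE\|\theta\|^4\le3d^2$, the Cauchy--Schwarz inequality bounds its contribution by
\[
\tfrac{25}2\kappa^2n^3\cdot\sqrt3\,d\cdot2^{1/4}n^{-3}\le26\kappa^2d .
\]
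Adding the two cases proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:ce}}\label{app:ce}

Identify $\cA_d(\rho)$ with a compact convex set of matrices $M=[\theta,A]$, and write $\|X\|_\Lambda^2=\tr(X\Lambda X^\top)$. Start from $M_0=0$ and $\Lambda_0=\nu\diag(1,\kappa^2d,\ldots,\kappa^2d)$.

In round $t$, deploy the equilibrium $x_t$ of the current model $M_t$. Thus $x_t=M_ty_t$ with $y_t=(1,x_t)$, and $\|x_t\|\le\kappa\sqrt d$. Set $\Lambda_{t+1}=\Lambda_t+y_ty_t^\top$. Let $M_{t+1}$ be the projection of
\[
M_t+(z_t-x_t)\,y_t^\top\Lambda_{t+1}^{-1}
\]
onto $\cA_d(\rho)$ in the norm $\|\cdot\|_{\Lambda_{t+1}}$.

We have $R(x_t)=(M_t-M)y_t$ and $z_t-x_t=\xi_t-R(x_t)$. Put $h_t=y_t^\top\Lambda_{t+1}^{-1}y_t$, which is at most $2/\nu$. The projection does not increase the distance to $M$, so
\[
\EE\|M_{t+1}-M\|^2_{\Lambda_{t+1}}\le\EE\|M_t-M\|^2_{\Lambda_t}-(1-2/\nu)\,\EE\|R(x_t)\|^2+d\,\EE h_t .
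\]
The initial term is $\|M\|_{\Lambda_0}^2\le2\nu\kappa^2d^2$.

Since $1-h_t=\det\Lambda_t/\det\Lambda_{t+1}$,
\[
\sum_{t<n}h_t\le\log\det\Big(I+\sum_{t<n}\Lambda_0^{-1/2}y_ty_t^\top\Lambda_0^{-1/2}\Big).
\]
Apply Hadamard's inequality in an orthonormal basis whose first vector is parallel to $\Lambda_0^{-1/2}(1,\xs)$. The first diagonal entry is at most $1+2n/\nu\le n$. For the other entries, use $\log(1+u)\le u$. This gives
\[
\sum_{t<n}h_t\le\log n+\sum_{t<n}\frac{\|x_t-\xs\|^2}{\nu\kappa^2d}\le\log n+\frac1{\nu d}\sum_{t<n}\|R(x_t)\|^2 .
\]
Summing the one-step inequality over $t<n$ proves the lemma. \qed

\end{document}
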